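# Accumulation Points of Adaptive Policies for Finite Stochastic Systems with Unknown Disturbance Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted control systems with finitely many states and actions, square-integrable costs, and observed i.i.d. disturbances of unknown distribution. At stage $t$ the controller solves the empirical problem within a tolerance $\delta_t$. We ask which optimal stationary policies it can select infinitely often. If $\sqrt t\,\delta_t$ is nonincreasing and $t\delta_t\to\infty$, an exact series test gives the answer in terms of the faces of a polytope of influence functions. For $\delta_t=t^{-\kappa}$ with $1/2<\kappa<1$, the policies in question are those on faces of dimension at most two. Under a nonsingularity assumption we give a second necessary and sufficient condition, which covers exact minimization. Without that assumption, deciding whether the exact certainty equivalence policies converge is at least as hard as deciding whether a plane projective curve has a rational point.

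AMS subject classifications: 93E20, 90C40, 60G50.

**Key Words:** Empirical distribution; discounted cost; certainty equivalence; multiple optimal policies; recurrence.

## 1 Introduction

This paper concerns controlled processes

$$x_{t+1}=F(x_t,a_t,\xi_t,u_t),\qquad t=0,1,\dots, \tag{1}$$

with finitely many states and actions. The disturbances $\xi_t$ are observed and i.i.d., and their distribution $\theta$ is unknown. The auxiliary noise $u_t$ has a known distribution and may be absent.

Hilgert and Minjárez-Sosa [8] treat such systems on Borel spaces, without $u_t$. At stage $t$ they replace $\theta$ by the empirical distribution. They then choose a stationary policy that attains, within a tolerance $\delta_t$, the minimum either in the resulting optimality equation or in one step of value iteration. These schemes are the Principle of Estimation and Control (PEC) [14] and Nonstationary Value Iteration (NVI) [7]. Building on [16], their Theorem 3.8(c) gives conditions under which an accumulation point of the PEC policies is optimal. We ask the converse question: *which optimal policies are accumulation points?*

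There are three results, all for square-integrable costs. To each optimal policy $f$ we attach the influence function of its cost. These functions generate a polytope, and $k(f)$ denotes the dimension of the smallest face containing the function attached to $f$.

- Suppose that $\sqrt t\,\delta_t$ is nonincreasing and $t\delta_t\to\infty$. Under either scheme, $f$ is available infinitely often if and only if $\sum_t t^{-1}(\sqrt t\,\delta_t)^{k(f)-2}=\infty$ (Theorem 3.2).
- Suppose that the random model coefficients satisfy a nonsingularity assumption, and that $\delta_t$ is zero or a negative rational power of $t$. Then the answer for PEC is determined by the areas of the plane sections of the set of nearby models in which $f$ is acceptable (Theorem 3.5).
- With four equally likely disturbance values and exact minimization, convergence of the PEC policies can encode the absence of rational points on any given plane projective curve over $\mathbb Q$ (Theorem 3.6).

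Recent analyses of learning with known dynamics, such as [13, 18], bound the regret, which does not distinguish between optimal policies. The closest work that we know concerns static problems. In discrete stochastic optimization the empirical minimizers are eventually optimal [11]. Evans and Jaffe [5] study limits of empirical Fréchet mean sets, where ties also occur. Blanchard and Jaffe [1] find the tolerance, of order $(t^{-1}\log\log t)^{1/2}$, at which the relaxed empirical sets converge to the whole set of minimizers. Our results describe what survives below that scale.

The series above is that of the Dvoretzky–Erdős test for the rate of escape of a random walk [4]. Recurrence of sets for lattice walks is characterized through capacities by Wiener's test [6, 9]. Theorem 3.5 gives, for nonsingular walks and semialgebraic sets, a condition that involves no capacities.

Section 2 describes the models and Section 3 states the theorems. The proofs occupy Section 4, and Section 5 contains examples.

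**Remark 1.1** *The letter $C$ denotes a positive nonrandom constant, independent of $t$ and $r$, that may change from line to line. Lebesgue measure in dimension $n$ is written $\mathrm{vol}_n$, and $\mathrm{vol}_0$ is counting measure. The norm $\|\cdot\|$ is the maximum norm.*

## 2 Markov control models

The state space $X$ and the nonempty action sets $A(x)$ are finite. The disturbance space $S$ is a Borel space. The $u_t$ are i.i.d. and independent of $\{\xi_t\}$. The function $F$ and the one-stage cost $c(x,a,s)\ge0$ are known and measurable, and $\alpha\in(0,1)$ is the discount factor. Put $p(y|x,a,s):=P[F(x,a,s,u_0)=y]$. When $u_t$ is absent and $c$ does not depend on $s$, this is the finite case of the model in [8].

The following is in force throughout.

**Assumption 2.1** *$\int c(x,a,s)^2\,\theta(ds)<\infty$ for all $x\in X$ and $a\in A(x)$.*

For a distribution $\mu$ on $S$ under which the costs are integrable, and $v:X\to\mathbb R$, let

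$$Q_\mu v(x,a):=\int\Big[c(x,a,s)+\alpha\sum_y p(y|x,a,s)v(y)\Big]\mu(ds),\qquad T_\mu v(x):=\min_{a\in A(x)}Q_\mu v(x,a).$$

The optimal discounted cost $V^*$ is the fixed point of $T_\theta$. We write $\mathbb F$ for the finite set of deterministic stationary policies, and $\mathbb F^*$ for those that are optimal from every state.

Let $\theta_t$ be the empirical distribution of $\xi_0,\dots,\xi_{t-1}$. Let $V_t$ be the fixed point of $T_{\theta_t}$, and set $\bar V_0:=0$ and $\bar V_t:=T_{\theta_t}\bar V_{t-1}$. Given nonrandom tolerances $\delta_t\ge0$, the PEC and NVI schemes choose their policy at stage $t$ from the respective sets

$$\hat{\mathbb F}_t:=\{f\in\mathbb F:\ Q_{\theta_t}V_t(x,f(x))\le V_t(x)+\delta_t\ \text{ for all }x\},$$

$$\bar{\mathbb F}_t:=\{f\in\mathbb F:\ Q_{\theta_t}\bar V_{t-1}(x,f(x))\le \bar V_t(x)+\delta_t\ \text{ for all }x\}.$$

**Definition 2.2** *A policy $f$ is recurrent for PEC if almost surely (a.s.) $f\in\hat{\mathbb F}_t$ for infinitely many $t$. It is transient for PEC if a.s. this happens for only finitely many $t$. The definitions for NVI use $\bar{\mathbb F}_t$.*

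**Remark 2.3** *No selection rule uses a transient policy infinitely often. The rule that selects the least recently used available policy uses every recurrent policy infinitely often. In [8] accumulation is understood state by state. Since $\mathbb F$ is finite, an action is an accumulation point at $x$ exactly when it equals $f(x)$ for some $f$ used infinitely often.*

## 3 Main results

For $f\in\mathbb F^*$, let $P_f$ be its transition matrix under $\theta$, and put $\omega_f(x):=\sum_{y}(I-\alpha P_f)^{-1}(y,x)$.

**Definition 3.1** *The influence function of $f\in\mathbb F^*$ is*

$$g_f(s):=\sum_x\omega_f(x)\Big[c(x,f(x),s)+\alpha\sum_y p(y|x,f(x),s)V^*(y)-V^*(x)\Big]. \tag{2}$$

*Let $G\subset L^2(\theta)$ be the convex hull of $\{g_f:f\in\mathbb F^*\}$. We denote by $k(f)$ the dimension of the smallest face of $G$, possibly $G$ itself, that contains $g_f$.*

**Theorem 3.2** *Suppose that $\psi_t:=\sqrt t\,\delta_t$ is nonincreasing. Then policies outside $\mathbb F^*$ are transient for PEC and for NVI. For $f\in\mathbb F^*$ and both schemes, the following holds.*

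*a) If $k(f)\ge3$ and $\sum_t\psi_t^{k(f)-2}/t<\infty$, then $f$ is transient.*

*b) In every other case $f$ is recurrent, provided that $t\delta_t\to\infty$.*

**Corollary 3.3** *For both schemes, the recurrent policies are exactly the $f\in\mathbb F^*$ with*

*a) $k(f)\le2$, if $\delta_t=t^{-\kappa}$ and $1/2<\kappa<1$;*

*b) $k(f)\le 2+1/\gamma$, if $\delta_t=t^{-1/2}(\log(t+1))^{-\gamma}$ and $\gamma>0$.*

*If $\delta_t\equiv0$, every $f\in\mathbb F^*$ with $k(f)\ge3$ is transient.*

For smaller tolerances the polytope no longer determines the answer (see §5.2), and we need the models near the true one. Let $\varphi(s)$ be the vector listing all the numbers $c(x,a,s)$ and $p(y|x,a,s)$. Define

$$m:=\int\varphi\,d\theta,\qquad Y_i:=\varphi(\xi_{i-1})-m,\qquad Z_t:=Y_1+\dots+Y_t,\qquad z_t:=Z_t/t .$$

Let $H$ be the smallest linear space containing $Y_1$ a.s. Put $d:=\dim H$ and fix any Euclidean norm on $H$.

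Since $EY_1=0$, the origin is interior in $H$ to the convex hull of the support of $Y_1$. Thus, for $z\in H$ near $0$, and also for $z=z_t$, the vector $m+z$ lists the costs and transition probabilities of a control model. Let $\Phi_z(x,a)\ge0$ be the discrepancy function of that model, that is, the amount by which $a$ misses the minimum in its optimality equation at $x$. Put

$$\Delta_f(z):=\max_x\Phi_z(x,f(x)).$$

Then $f\in\hat{\mathbb F}_t$ if and only if $\Delta_f(z_t)\le\delta_t$.

**Assumption 3.4** *$d\ge2$, and for some $t$ the distribution of $Z_t$ has a nonzero absolutely continuous component on $H$.*

The second requirement holds, for instance, if $\theta$ has a density on an open interval on which $\varphi$ is real analytic. Indeed, the Jacobian of $(s_1,\dots,s_d)\mapsto\sum_i(\varphi(s_i)-m)\in H$ is then a nonzero analytic function. The assumption fails for the finite models of [8], where $\varphi$ takes finitely many values.

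**Theorem 3.5** *Suppose that Assumption 3.4 holds and $\delta_t=bt^{-\kappa}$, where $b\ge0$ and $\kappa>0$ is rational. For $f\in\mathbb F^*$ and small $r>0$, let*

$$R_r:=\{z\in H:\ |z|\le r,\ \Delta_f(z)\le br^{2\kappa}\}.$$

*Then $f$ is recurrent for PEC if there are a two-dimensional subspace $L\subset H$ and $\varepsilon>0$ such that, for all small $r$,*

$$\mathrm{vol}_{d-2}\big\{y\in L^\perp:\ \mathrm{vol}_2\big(R_r\cap(y+L)\big)\ge\varepsilon r^4\big\}\ \ge\ \varepsilon r^{d-2}. \tag{3}$$

*Otherwise $f$ is transient for PEC.*

The case $b=0$ is exact minimization. Condition (3) depends on $\theta$ only through $m$ and $H$. For discrete disturbances and very small tolerances we give no classification, and the next theorem shows what one would have to include.

**Theorem 3.6** *Let $q$ be a nonzero homogeneous polynomial of degree $n\ge1$ in three variables, with integer coefficients. From $q$ one can construct a model with $S=\{0,1,2,3\}$, $\theta$ uniform, $\alpha=1/2$, no auxiliary noise, rational costs $c(x,a)$, and exactly two stationary policies, both optimal, for which the following holds.*

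*If $\delta_t=o(t^{-6n-2})$, then a.s. $\hat{\mathbb F}_t$ is a singleton $\{\hat f_t\}$ for all large $t$. The sequence $\hat f_t$ converges a.s. if $q$ has no zero in $\mathbb Q^3\setminus\{0\}$, and diverges a.s. otherwise.*

See [15] for the problem of deciding whether such a zero exists.

## 4 Proofs

We use the Hewitt–Savage zero-one law, the law of the iterated logarithm (LIL), and the recurrence of centered planar lattice walks with bounded steps [3]. We also use the Kochen–Stone lemma [12]: if events $\Gamma_t$ satisfy $\sum_t P(\Gamma_t)=\infty$ and

$$\sum_{s,t\le n}P(\Gamma_s\cap\Gamma_t)\le C\Big(\sum_{t\le n}P(\Gamma_t)\Big)^2\quad\text{for all large }n, \tag{4}$$

then infinitely many of them occur with positive probability.

### 4.1 Preliminary lemmas

**Lemma 4.1** *Let $f\in\mathbb F^*$. There are an orthogonal projection $\Lambda$ on $H$ of rank $k(f)$, and a cone $N\subset\ker\Lambda$ with nonempty interior relative to $\ker\Lambda$, such that for $z$ near $0$,*

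$$|\Lambda z|\le C\Delta_f(z)+C|z|^2, \tag{5}$$

$$\Delta_f(z)\le C|\Lambda z|+C|z|^2\quad\text{if } z-\Lambda z\in N. \tag{6}$$

**Proof:** Let $c_{f,z}$ and $P_{f,z}$ be the cost vector and transition matrix of $f$ in the model $m+z$. Put

$$J_f(z):=\mathbf 1^\top(I-\alpha P_{f,z})^{-1}c_{f,z},\qquad J(z):=\min_{f'\in\mathbb F}J_{f'}(z).$$

The discounted cost of $f$ exceeds the optimal cost by the vector $(I-\alpha P_{f,z})^{-1}\Phi_z(\cdot,f(\cdot))$. Hence

$$\Delta_f\le J_f-J\le |X|(1-\alpha)^{-1}\Delta_f . \tag{7}$$

Each $J_f$ is smooth near $0$. For $f\in\mathbb F^*$ let $w_f\in H$ be its gradient at $0$. Differentiation gives $\langle w_f,\varphi(s)-m\rangle=g_f(s)$ for $\theta$-almost every $s$. The linear map $w\mapsto\langle w,\varphi-m\rangle$ from $H$ to $L^2(\theta)$ is injective, so we may identify $G$ with the convex hull of these gradients.

Near $0$ the minimum defining $J$ is attained in $\mathbb F^*$. Therefore

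$$J_f(z)-J(z)=h(z)+O(|z|^2),\qquad h(z):=\max_{w\in G}\langle w_f-w,z\rangle. \tag{8}$$

Let $\Lambda$ project onto the linear space parallel to the smallest face containing $w_f$. The point $w_f$ is relatively interior to this face, so $h(z)\ge|\Lambda z|/C$.

The set $N:=\{h=0\}$ is the inner normal cone of the face. As $G$ is a polytope, this convex cone spans $\ker\Lambda$. If $z-\Lambda z\in N$, subadditivity gives $h(z)\le h(\Lambda z)\le C|\Lambda z|$. Now apply (7) and (8). $\diamond$

Fix $\beta\in(\alpha,1)$ and put

$$B_t:=\max_{1\le i\le t}\beta^{t-i}|Y_i|,\qquad \bar\Delta_{f,t}:=\max_x\big[Q_{\theta_t}\bar V_{t-1}(x,f(x))-\bar V_t(x)\big].$$

Thus $f\in\bar{\mathbb F}_t$ if and only if $\bar\Delta_{f,t}\le\delta_t$.

**Lemma 4.2** *Almost surely, $t\,|\bar\Delta_{f,t}-\Delta_f(z_t)|\le C(1+B_t)$ for all $f\in\mathbb F$ and all large $t$.*

**Proof:** Let $e_t:=\|\bar V_{t-1}-V_t\|$. By contraction, $\|\bar V_t-V_t\|\le\alpha e_t$, and so $|\bar\Delta_{f,t}-\Delta_f(z_t)|\le2e_t$.

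The optimal cost is Lipschitz in $z$ near $0$. Also $z_t\to0$ a.s. and $z_t-z_{t-1}=(Y_t-z_{t-1})/t$. Hence, after an a.s. finite time $\tau$,

$$e_t\le\alpha e_{t-1}+\|V_t-V_{t-1}\|\le\alpha e_{t-1}+C(1+|Y_t|)/t .$$

Iterating and using $t/i\le1+t-i$, we obtain

$$te_t\le t\alpha^{t-\tau}e_\tau+C(1+B_t)\sum_{j\ge0}(1+j)(\alpha/\beta)^j .$$

The first term tends to zero and the series converges. $\diamond$

The next estimates are classical (compare [4, 17]). We include a proof that treats lattice and nonlattice distributions together. They hold for any centered walk with finite nondegenerate covariance, and so also for $\Lambda Z_t$, with the rank of $\Lambda$ in place of $d$.

**Lemma 4.3** *a) $P(|Z_t-y|\le r)\le C(r/\sqrt t)^d$ for all $y$, $t\ge1$ and $r\ge1$.*

*b) There is $r_0\ge1$ such that, for each $M$, we have $P(|Z_t-y|\le r_0)\ge t^{-d/2}/C_M$ for all large $t$ and all $|y|\le M\sqrt t$.*

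*c) If $d\ge3$, $r\ge1$, $|w|\le1/r$ and $T$ is a positive integer, then*

$$P\big(|Z_t-tw|\le r\text{ for some }t\in[T,2T]\big)\le C(r/\sqrt T)^{d-2}.$$

**Proof:** The characteristic function of $Y_1$ is bounded in modulus by $e^{-|\zeta|^2/C}$ on some ball about $0$. Let $h$ be a Schwartz function whose Fourier transform is supported in that ball. Fourier inversion and dominated convergence show that $t^{d/2}Eh(Z_t-y)$ is bounded in $(t,y)$, and that

$$\sup_y\Big|t^{d/2}Eh(Z_t-y)-\mathfrak n(y/\sqrt t)\int h\Big|\to0,$$

where $\mathfrak n$ is the limiting normal density.

Choose such a function $h_0$ with $0\le h_0\le1$ and $h_0>0$ on the closed unit ball. It gives (a) for $r=1$, and covering by unit balls gives (a) for all $r\ge1$.

The function $h(y):=(1-|y|^2/r_0^2)h_0(y)$ is also admissible. It lies below the indicator of $\{|y|\le r_0\}$, and its integral is positive for large $r_0$. This proves (b).

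In (c) we may assume $r\le\sqrt T$. Let $\tau$ be the first $t\ge T$ with $|Z_t-tw|\le r$. Given the past at $\tau$, Chebyshev's inequality shows that, for each $0\le j\le r^2$, the event $|Z_{\tau+j}-(\tau+j)w|\le Cr$ has probability at least $1/2$. Thus, by (a),

$$\tfrac12r^2P(\tau\le2T)\le\sum_{t=T}^{3T}P(|Z_t-tw|\le Cr)\le CT(r/\sqrt T)^d.\qquad\diamond$$

**Lemma 4.4** *Let $\Lambda$ be an orthogonal projection on $H$ of rank $k$. Let $U\subset\ker\Lambda$ be nonempty, bounded and relatively open, and let $\psi_t\ge0$ be nonincreasing. For a constant $K$ put*

$$\Gamma(t,r):=\{|\Lambda Z_t|\le r,\ \ (Z_t-\Lambda Z_t)/\sqrt t\in U,\ \ B_t\le K\}.$$

*If $K$ is large enough, the following statements hold a.s.*

*a) If $k\le2$, then $\Gamma(t,r_0)$ occurs infinitely often.*

*b) If $k\ge3$, $\psi_1\le1$ and $\sum_t\psi_t^{k-2}/t=\infty$, then $\Gamma(t,\sqrt t\,\psi_t)$ occurs infinitely often.*

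*c) If $k\ge3$ and $\sum_t\psi_t^{k-2}/t<\infty$, then $|\Lambda Z_t|/(\sqrt t\,\psi_t+t^{1/4}+B_t)\to\infty$.*

**Proof:** Let $t$ be large and $r_0\le r\le\sqrt t$. Write $\Gamma^0$ for the event $\Gamma(t,r)$ without the restriction on $B_t$. The set to which $\Gamma^0$ confines $Z_t$ contains at least $r^kt^{(d-k)/2}/C$ disjoint balls of radius $r_0$. So $P(\Gamma^0)\ge(r/\sqrt t)^k/C$ by Lemma 4.3(b).

Lemma 4.3(a) for the projected walk gives $P(\Gamma^0\mid Y_i)\le C(r/\sqrt t)^k$ for each $i\le t$. Since $B_t\le\sum_i\beta^{t-i}|Y_i|$, it follows that $E[B_t1_{\Gamma^0}]\le C(r/\sqrt t)^k$. For large $K$, Markov's inequality and Lemma 4.3(a) now give

$$P(\Gamma(t,r))\ge\frac1C\Big(\frac r{\sqrt t}\Big)^k,\qquad P(\Gamma(t,r)\mid Y_1,\dots,Y_s)\le C\Big(\frac r{\sqrt{t-s}}\Big)^k\quad(0\le s<t). \tag{9}$$

In (a) and (b) it suffices to obtain positive probability. Indeed, a finite permutation of the $Y_i$ leaves $Z_t$ unchanged for large $t$ and changes $B_t$ by $o(1)$. So the existence of a sequence of times along which $\Gamma^0$ occurs and $\limsup B_t\le K$ is a permutable event. We may apply the Hewitt–Savage law to it and then replace $K$ by $K+1$.

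a) Put $\sigma_n:=\sum_{t\le n}t^{-k/2}$, which tends to infinity. By (9), the events $\Gamma(t,r_0)$, $t\le n$, have total probability at least $\sigma_n/C$ for large $n$. The left side of (4) is at most $C\sigma_n^2$. The Kochen–Stone lemma applies.

b) Put $\rho_n:=2^{n/2}\psi_{2^{n+1}}$, so that $\rho_n\le\sqrt t\,\psi_t$ on the block $2^n\le t<2^{n+1}$. By condensation, $\sum_n(\rho_n2^{-n/2})^{k-2}=\infty$. The series still diverges after we discard the $n$ with $\rho_n<r_0$ and keep only a suitable parity of $n$.

In each remaining block consider $\Gamma_t:=\Gamma(t,\rho_n)$ at the times $t=2^n+j\lceil\rho_n^2\rceil$. There are at least $2^{n-1}\rho_n^{-2}$ such times, so $\sum P(\Gamma_t)=\infty$ by (9).

If $s<t$ lie in different blocks, then $s\le t/2$, and (9) gives $P(\Gamma_s\cap\Gamma_t)\le CP(\Gamma_s)P(\Gamma_t)$. If they lie $j$ places apart in one block, it gives $P(\Gamma_s\cap\Gamma_t)\le Cj^{-k/2}P(\Gamma_s)$. Since $k\ge3$, condition (4) follows.

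c) Fix $M\ge1$. By Lemma 4.3(c), the probability that $|\Lambda Z_t|\le M(\sqrt t\,\psi_t+t^{1/4})$ for some $t\in[2^n,2^{n+1}]$ is at most $C_M(\psi_{2^n}+2^{-n/4})^{k-2}$. This is summable in $n$.

Next, take a union bound over the index $t-j$ attaining $B_t$, and condition on $Y_{t-j}$. We obtain

$$\sum_{t\ge2}P(|\Lambda Z_t|\le MB_t,\ B_t\ge1)\le C_M\sum_{j\ge0}E\Big[1_{\{\beta^j|Y_1|\ge1\}}\sum_{t}\min\{1,(\beta^j|Y_1|/\sqrt t)^k\}\Big].$$

The right side is at most $C_M\sum_j\beta^{2j}E|Y_1|^2<\infty$. The Borel–Cantelli lemma, applied for each integer $M$, proves (c). $\diamond$

### 4.2 Proof of Theorem 3.2

We have $\delta_t\to0$, and a.s. $z_t\to0$ and $B_t/t\to0$. If $f\notin\mathbb F^*$, then $\Delta_f(0)>0$, so $f$ is transient for both schemes by continuity and Lemma 4.2.

Now let $f\in\mathbb F^*$, with $\Lambda$ and $N$ as in Lemma 4.1.

a) By the LIL, $|Z_t|^2/t\le t^{1/4}$ for large $t$. If $f\in\hat{\mathbb F}_t\cup\bar{\mathbb F}_t$ at a large time $t$, then (5) and Lemma 4.2 yield

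$$|\Lambda Z_t|\le C(\sqrt t\,\psi_t+t^{1/4}+B_t).$$

By Lemma 4.4(c), this happens only finitely often.

b) Choose $U\subset N$ and a small $\varepsilon>0$. Apply Lemma 4.4(a) if $k(f)\le2$, and Lemma 4.4(b) to the sequence $\varepsilon\psi_t$ otherwise. Almost surely there are infinitely many $t$ at which

$$z_t-\Lambda z_t\in N,\qquad|\Lambda Z_t|\le r_0+\varepsilon t\delta_t,$$

while $|Z_t|^2/t$ and $B_t$ stay bounded. Along these times, (6) and Lemma 4.2 give

$$t\max\{\Delta_f(z_t),\bar\Delta_{f,t}\}\le C\varepsilon\,t\delta_t+O(1),$$

with $C$ independent of $\varepsilon$. Take $C\varepsilon\le1/2$. Since $t\delta_t\to\infty$, the policy $f$ belongs to $\hat{\mathbb F}_t\cap\bar{\mathbb F}_t$ at all but finitely many of these times. $\diamond$

Corollary 3.3 follows by evaluating the series.

### 4.3 Proof of Theorem 3.5

We need three facts about semialgebraic sets [2].

- They are closed under first-order definitions.
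- The members of a semialgebraic family have a uniformly bounded number of connected components.
- A bounded semialgebraic function of $r$ has a limit as $r\downarrow0$. If the limit is zero, the function is $O(r^\gamma)$ for some $\gamma>0$.

Volume is not a semialgebraic function of parameters, so we first construct a substitute.

**Lemma 4.5** *For a semialgebraic family $D_y\subset[-1,1]^n$ there is a semialgebraic function $v\ge0$ such that $v(y)\le\mathrm{vol}_n(D_y)\le C_\sigma v(y)^\sigma$ for every $\sigma\in(0,1)$.*

**Proof:** For $n\le1$ the volume itself is semialgebraic, because $D_y$ is a union of boundedly many points and intervals with semialgebraic endpoints.

For $n\ge2$, let $v'(y,u)$ be the function given by induction for the section of $D_y$ at first coordinate $u$. Put

$$v(y):=\sup_{h>0}\ h\,\mathrm{vol}_1\{u\in[-1,1]:v'(y,u)>h\}.$$

The lower bound follows from Markov's inequality and Fubini's theorem. For the upper bound,

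$$\mathrm{vol}_n(D_y)\le C_\sigma\int_{-1}^1v'(y,u)^\sigma du\le C_\sigma\int_0^\infty h^{\sigma-1}\min\{2,v(y)/h\}\,dh\le C_\sigma v(y)^\sigma.\qquad\diamond$$

The function $\Delta_f$ is semialgebraic, because the optimal cost is a minimum of finitely many rational functions of $z$. Hence $W_r:=r^{-1}R_r$ is a semialgebraic family. In orthonormal coordinates it lies in $[-1,1]^d$.

The counting of cubes in the next proof follows Vitushkin's method (see [19]).

**Lemma 4.6** *Suppose that the condition of Theorem 3.5 fails for every coordinate plane $L$. Then there is $\eta\in(0,1)$ such that, for small $r$, the set $W_r$ is covered by a Borel set of volume at most $r^{2+\eta}$ and at most $Cr^{-\eta(d-3)}$ cubes of side $r^\eta$. If $d=2$, no cubes are needed.*

**Proof:** Fix a coordinate plane $L$. Let $v(r,y)$ be the function of Lemma 4.5 for the sections $W_r\cap(y+L)$. Put

$$D(r,\lambda):=\{y\in L^\perp:v(r,y)>\lambda r^2\},$$

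and let $v^*(r,\lambda)$ be the function of Lemma 4.5 for this family. Then

$$\lim_{r\downarrow0}v^*(r,\lambda)=0\quad\text{for every }\lambda>0, \tag{10}$$

since a positive limit would imply (3).

It follows that the semialgebraic function $\inf\{\lambda>0:v^*(r,\lambda)\le\lambda\}$ tends to zero. For small $r$ it is therefore less than $r^\gamma$, with one $\gamma\in(0,1)$ for all coordinate planes. Choose $\lambda<r^\gamma$ with $v^*(r,\lambda)\le\lambda$, and put $D_L:=D(r,\lambda)$. Lemma 4.5, first with $\sigma=1/2$ and then with $\sigma$ near $1$, gives

$$\mathrm{vol}_{d-2}(D_L)\le Cr^{\gamma/2},\qquad \mathrm{vol}_2(W_r\cap(y+L))\le Cr^{2+\gamma/2}\quad(y\notin D_L).$$

Let $W':=W_r\cap\bigcap_L(D_L+L)$, where $L$ runs over the coordinate planes, and put $\eta:=\gamma/6$. By Fubini's theorem, $\mathrm{vol}_d(W_r\setminus W')\le r^{2+\eta}$ for small $r$. If $d=2$, then $D_L$ and $W'$ are empty for small $r$, and we are done.

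Let $d\ge3$ and $\rho:=r^\eta$. Take a cubical grid of mesh $\rho$ with a uniformly random shift, and call the affine hull of a face of a grid cube a *flat*.

Suppose that $W'$ meets a closed cube, and choose a face of least dimension that it meets. Then $W'$ misses the relative boundary of this face. So a connected component of the intersection of $W'$ with the corresponding flat lies in the relative interior of the face. Each component arises in this way from at most $2^d$ cubes. Each flat carries at most $C$ components, since $W'$ belongs to a fixed semialgebraic family. The number of cubes meeting $W'$ is therefore at most $C$ times the number of flats meeting $W'$.

At most $C\rho^{-(d-3)}$ flats of dimension at least three meet $[-1,1]^d$. Consider next the flats parallel to $j\le2$ given coordinate axes. The expected number that meet $W'$ is $\rho^{-(d-j)}$ times the volume of the projection of $W'$ along those axes. If $L$ contains the axes, this volume is at most $4\,\mathrm{vol}_{d-2}(D_L)\le C\rho^3$. Hence some shift gives at most $C\rho^{-(d-3)}$ cubes. $\diamond$

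**Lemma 4.7** *Suppose that Assumption 3.4 holds, and fix a two-dimensional subspace $L$. For Borel sets $D\subset H$:*

*a) $P(Z_t\in D)\le Ct^{-d/2}\mathrm{vol}_d(D)+Ce^{-t/C}$;*

*b) $P(Z_t\in D)\le C/t$ if all sections of $D$ parallel to $L$ have area at most $1$;*

*c) for large $t$, $P(Z_t\in D)\ge t^{-d/2}\mathrm{vol}_d(D)/C$ whenever $D\subset\{|y|\le\sqrt t\}$.*

**Proof:** Take orthonormal coordinates whose first two axes span $L$. The convolution of two bounded integrable functions is continuous. So for some $n_0$ the law of $Z_{n_0}$ dominates $\gamma>0$ times the uniform law on a coordinate cube. Splitting each group of $n_0$ steps accordingly, we can represent $Z_t$ in distribution as

$$Z_t'+U_1+\dots+U_\nu .$$

Here $\nu$ is binomial with parameters $\lfloor t/n_0\rfloor$ and $\gamma$. The $U_i$ are i.i.d., uniform on a centered cube, and independent of $(Z_t',\nu)$. We have $P(\nu<t/C)\le Ce^{-t/C}$ and $E|Z_t'|^2\le Ct$.

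The coordinates of $U_1+\dots+U_n$ are independent. By the local limit theorem for densities, each has density at most $C/\sqrt n$. For large $n$ this density is at least $1/(C_M\sqrt n)$ on $[-M\sqrt n,M\sqrt n]$.

Conditioning on $(Z_t',\nu)$ gives (a). Conditioning also on the last $d-2$ coordinates of the $U_i$ gives (b). For (c), restrict to the event $\{\nu\ge t/C,\ |Z_t'|\le C\sqrt t\}$, which has probability at least $1/2$ for suitable $C$ and large $t$. $\diamond$

**Recurrence.** Suppose that (3) holds. We may take $\varepsilon\le1$. With $r=t^{-1/2}$, the sections of $tR_r$ parallel to $L$ have area at least $\varepsilon$ over a subset of $L^\perp$ of volume at least $\varepsilon t^{(d-2)/2}$. Cut each of these sections down to area $\varepsilon$ by a half-plane of fixed direction, and discard the other sections. Call the resulting Borel set $D_t$.

By Lemma 4.7, for large $t$ and $0\le s<t$,

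$$P(Z_t\in D_t)\ge\frac1{Ct},\qquad P(Z_t\in D_t\mid Y_1,\dots,Y_s)\le\frac C{t-s}.$$

These bounds imply (4). By the Kochen–Stone lemma and the Hewitt–Savage law, a.s. $Z_t\in D_t$ infinitely often. At each such time $\Delta_f(z_t)\le bt^{-\kappa}$.

**Transience.** Suppose that the condition fails. Let $T=2^n$ and $r=T^{-1/2}\log T$. By the LIL, a.s. for all large $n$, if $t\in[T,2T]$ and $f\in\hat{\mathbb F}_t$, then $z_t\in R_r$. Dilate the cover of Lemma 4.6 by $r$, keeping only the cubes that meet $R_r$.

The first set of the cover has volume at most $r^{d+2+\eta}$. By Lemma 4.7(a), the probability that $z_t$ visits it during $[T,2T]$ is at most

$$CT^{1+d/2}r^{d+2+\eta}+CTe^{-T/C}\le Cr^\eta(\log T)^{d+2}.$$

Each cube has side $r^{1+\eta}$ and a center $w$ with $|w|\le Cr$. A visit to it implies $|Z_t-tw|\le\ell:=\sqrt d\,Tr^{1+\eta}$. For large $T$ we have $\ell\ge1$ and $\ell|w|\le1$. So Lemma 4.3(c) bounds the probability of a visit by $C(r^\eta\log T)^{d-2}$. The sum over all cubes is at most $Cr^\eta(\log T)^{d-2}$.

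Both bounds are summable in $n$, and the Borel–Cantelli lemma completes the proof. $\diamond$

### 4.4 Proof of Theorem 3.6

We encode polynomials in a finite model, a device familiar from the study of parametric Markov decision processes [10].

Suppose that each stage produces a symbol in $\{0,\dots,d\}$, with conditional distribution $\pi(\xi_t)$. Either $\xi_t$ is the symbol itself, or the symbol is drawn using $u_t$. Suppose also that $(\pi_1,\dots,\pi_d)(\xi_0)$ has nondegenerate covariance. In the model below, $z\in H$ is identified with the deviation in $\mathbb R^d$ of the probabilities of the symbols $1,\dots,d$ from their true values.

**Lemma 4.8** *Let $q_0=0,q_1,\dots,q_l$ be polynomials on $\mathbb R^d$ that vanish at $0$. There is a finite model, with costs independent of $s$, whose stationary policies $f_0,\dots,f_l$ are all optimal and satisfy*

$$\Delta_{f_j}(z)=q_j(z)-\min_i q_i(z).$$

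*Up to a common translation, $g_{f_j}$ corresponds to $\nabla q_j(0)$.*

**Proof:** Let $n\ge1$ bound the degrees. Only one state, the root, offers a choice, and there action $j$ leads to the state $(j,\text{empty word})$. The next $n$ stages append the current symbol to the word. At a state $(j,w)$ with $w$ of length $n$, a cost $c_j(w)$ is paid and the system moves to an absorbing state. All other costs are zero.

If the symbol probabilities are $\pi_0,\dots,\pi_d$, the discounted cost of action $j$ at the root is

$$\alpha^{n+1}\sum_wc_j(w)\pi_{w_1}\cdots\pi_{w_n}.$$

Homogenizing $q_j$ by means of $\sum_i\pi_i=1$, we can choose $c_j$ so that this equals $q_j(z)$. Adding one constant to all the $c_j(w)$ makes them nonnegative and does not affect the differences between policies. The costs can be taken rational if $\alpha$, the polynomials and the true symbol probabilities are. $\diamond$

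Apply the lemma with $d=3$, with $\xi_t$ as the symbol, and with

$$q_1(z):=q(z)^2-|z|^{6n+2}.$$

Here $4tz_t\in\mathbb Z^3$. By Lemma 4.3(a), the Borel–Cantelli lemma and the LIL, a.s. $(4t)^{-1}\le|z_t|\le t^{-1/3}$ for all large $t$. For large $t$ there are thus two cases.

- If $q(z_t)\ne0$, then $q_1(z_t)\ge(4t)^{-2n}-t^{-2n-2/3}>\delta_t$, so $\hat{\mathbb F}_t=\{f_0\}$.
- If $q(z_t)=0$, then $q_1(z_t)\le-(4t)^{-6n-2}<-\delta_t$, so $\hat{\mathbb F}_t=\{f_1\}$.

If $q$ has no nontrivial rational zero, only the first case occurs, and $\hat f_t$ converges.

For any $w\in\mathbb Z^3\setminus\{0\}$, the cross product $4Z_t\times w$ is a centered planar lattice walk with bounded steps. It returns to $0$ infinitely often, so $z_t\in\mathbb Rw$ infinitely often. If $q$ has a nontrivial rational zero, apply this to an integer zero of $q$ and to an integer point where $q\ne0$. By homogeneity, both cases occur infinitely often. $\diamond$

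## 5 Examples

### 5.1 An inventory-production system

Consider $n$ products, each with storage capacity two. The stock evolves componentwise by

$$x_{t+1}=(x_t+a_t-\xi_t)^+,$$

where $x_t\in\{0,1,2\}^n$, $a_t\ge0$ and $x_t+a_t\in\{0,1,2\}^n$. With unit holding and shortage costs, $c(x,a,s)=\sum_i|x_i+a_i-s_i|$. Suppose that the unknown demand distribution is uniform on $\{0,2\}^n$. On this set

$$c(x,a,s)=n+\sum_i(x_i+a_i-1)(1-s_i).$$

Thus every policy is optimal, and (2) becomes

$$g_f(s)=\sum_i\gamma_i(f)(1-s_i),\qquad\gamma_i(f):=\sum_xE^f_x\sum_{t\ge0}\alpha^t(x_{t,i}+a_{t,i}-1).$$

The coefficient $\gamma_i(f)$ is largest exactly when $f$ always fills product $i$ to capacity. By pathwise comparison, it is smallest exactly when $f$ never orders product $i$. These two rules can be combined freely across products, so $G$ is a box. Hence $k(f)$ is the number of products for which $f$ follows neither rule.

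By Corollary 3.3, with $\delta_t=t^{-3/4}$ a policy is recurrent exactly when it has at most two such products. In particular, an order at the empty state can be an accumulation point exactly when at most two of its entries equal $1$. With $\delta_t=t^{-1/2}/\log(t+1)$, the bound becomes three.

### 5.2 Small tolerances

The following models come from Lemma 4.8. In (a), (b) and (d), $\xi_t$ is a uniformly distributed symbol.

**a) Theorem 3.2(b) fails just below the scale $1/t$.** Let $\delta_t=t^{-1}(\log(t+1))^{-\gamma}$ with $\gamma>0$, and take $q_1=|z|^2$. Then $k(f_1)=0$. However, $f_1\in\hat{\mathbb F}_t$ means $|Z_t|\le\sqrt t\,(\log(t+1))^{-\gamma/2}$. By Lemma 4.4(c), $f_1$ is transient for PEC as soon as $(d-2)\gamma>2$.

**b) Exact minimization can reach a two-dimensional face.** Let $d=3$ and $\delta_t\equiv0$, and take the four polynomials $z_3^2\pm z_1$, $z_3^2\pm z_2$ in the coordinates of $z$. Then $G$ is a square with center $g_{f_0}$, so $k(f_0)=2$. Apply Lemma 4.4(a) with $\Lambda$ the projection onto the first two coordinates and $U=(r_0,r_0+1)$ on the third axis. Infinitely often $|\Lambda Z_t|<Z_{t,3}^2/t$, and at those times $f_0$ is the only member of $\hat{\mathbb F}_t$.

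**c) A critical cusp.** Let $d=2$ and $\delta_t\equiv0$, and take the polynomials $z_2^j\pm z_1$ for an integer $j\ge2$. Suppose that $\pi(\xi_t)$ is uniform on the simplex, so that Assumption 3.4 holds. For $f_0$, the area of $R_r$ is of order $r^{j+1}$. By Theorem 3.5, $f_0$ is recurrent for PEC exactly when $j\le3$. If instead $\xi_t$ is a uniform symbol, $m$ and $H$ are unchanged. But then $z_t=0$ infinitely often, and $f_0$ is recurrent for every $j$.

**d) Two conics.** In Theorem 3.6 the policies converge for $q=z_1^2+z_2^2-3z_3^2$ and diverge for $q=z_1^2+z_2^2-z_3^2$, although the two forms are equivalent over $\mathbb R$.
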